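# How Much Can an Experiment Narrow Worst-Case Bounds? Long-Term Treatment Effects without the Exclusion Restriction for Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawato (2026) identifies a long-term treatment effect from observational data that record a coarse measurement of a confounding characteristic and a short-term experiment that records both the measurement and the characteristic. The argument excludes the measurement from selection into treatment, and partial identification without this restriction is left open. We determine how much such an experiment can deliver when the restriction is relaxed. Suppose that the measurement has $r$ levels, none of which gives conditional probability above $1/d$ to any level of the characteristic, and that $\Delta=\sqrt{\log(2r/d)/d}$ is small. Consider data that satisfy the restriction, with a bounded outcome, overlap, and a dispersion condition. For every such experiment, letting selection vary with the measurement by a factor $1+O(\Delta)$ makes the identified set fill Manski's interval up to $O(\Delta)$. We construct a measurement that attains both orders whenever $r$ exceeds a constant multiple of $d$. We also find the exact limit when the restriction is dropped, $(\log r)/d\to R>0$, and the treatment share $\rho$ and the outcome distribution do not vary with the measurement. The best measurement then gives Manski's bounds with $\rho$ replaced by the solution $\theta>\rho$ of $\mathrm{KL}(\rho,\theta)=R$. Finally, for any fixed tolerance for violations, it is NP-hard to tell whether a potential outcome mean is almost point identified or fills almost all of Manski's interval.

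## 1 Introduction

A short-term experiment cannot observe a long-term outcome, but it can measure the characteristics that confound observational comparisons. In the design of Kawato (2026), the observational data contain a treatment $T$, a long-term outcome $Y$, and a coarse measurement $M$, such as a routine test score. The experiment contains $T$, $M$, and a detailed measurement $S$, such as an assessment of ability. The effect is identified if $S$ removes confounding, $M$ is excluded from both selection and the outcome mean given $S$, and a completeness condition holds. With finitely many levels, completeness can hold as soon as $M$ has as many levels as $S$.

The exclusion restriction for selection may fail. Attendance, for example, may affect both a routine score and class placement among students of equal ability. Kawato derives sharp bounds without the restriction for the outcome mean and names the corresponding problem for selection as future work.

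This paper asks how much the experiment can contribute in that problem. The benchmark is the interval of Manski (1990), which uses only the range of the outcome and needs no experiment. We let the selection probability at a given level of $S$ vary across levels of $M$ by a factor of at most $\Gamma$. The value $\Gamma=1$ is the original restriction, and $\Gamma=\infty$ drops it. Every other identifying assumption is kept, including completeness and the exclusion restriction for the outcome mean.

The answer depends on the number $r$ of levels of $M$ and on its coarseness $d$. Coarseness $d$ means that $P(S=s\mid M=m)\le 1/d$ for all $s$ and $m$. Let

$$\Delta=\sqrt{\frac{\log(2r/d)}{d}}.\tag{1.1}$$

Our first result holds for every experiment with small $\Delta$ and for all data that satisfy the original assumptions, overlap, and a dispersion condition on a bounded outcome. At $\Gamma=1+C\Delta$, the identified set contains Manski's interval shortened by $C\Delta$ at each end. Thus a small violation removes almost everything that the experiment provides, even when the population distributions are known exactly.

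Our second result shows that $\Delta$ is the right scale when $r$ is at least a constant multiple of $d$. We construct a measurement whose identified set has width $O((\Gamma-1)/\Delta)$ and stays at a distance of order $\Delta$ from Manski's ends even at $\Gamma=\infty$. For binary outcomes, the smallest worst-case width over all measurements is of order $\min\{1,(\Gamma-1)/\Delta\}$.

Narrowing Manski's interval by a fixed amount at $\Gamma=\infty$ therefore requires $r$ to be exponential in $d$. Our third result gives the exact exponent for data in which neither the treatment share nor the outcome distribution varies with $M$. If half of the units are treated, halving Manski's interval requires $(4/3)^{d/2+o(d)}$ levels, and a suitable measurement achieves this. Under the exclusion restriction, the same data identify the mean exactly with any complete measurement.

Our last result concerns computation. For every fixed $\Gamma>1$, it is NP-hard to distinguish data that almost point identify the mean from data that are almost uninformative. Unless P = NP, the sharp bounds cannot be computed by linear programs that are constructed in polynomial time, in contrast to the bounds of Kawato (2026) for finitely supported data.

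### 1.1 Related literature

The design extends that of Athey, Chetty, and Imbens (2025), and its identification argument is related to those of Kuroki and Pearl (2014) and Miao, Geng, and Tchetgen Tchetgen (2018). Our parameter $\Gamma$ follows the multiplicative sensitivity models of Rosenbaum (2002), and the point at which a conclusion is lost is a breakdown point in the sense of Masten and Poirier (2020).

The closest negative result is that of Deaner (2019). For a compact operator in a nonparametric instrumental variable model, he shows that arbitrarily small violations of validity can produce large bias, and he characterizes the linear functionals that escape this problem. His results concern a given operator. Ours bound the robustness of every finite operator with given $r$ and $d$, identify the limit as Manski's interval, and are attained by a design. Jun and Zincenko (2026) obtain a version of Manski's bounds once the number of latent types passes a cutoff, in a mixture model with no measurement of the types. To our knowledge, neither the rate (1.1) nor the exact exponent has been obtained for these identification problems.

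The lower bound is a quantitative form of purification (Dvoretzky, Wald, and Wolfowitz, 1951). Its combinatorial input comes from discrepancy theory (Spencer, 1985; Lovász, Spencer, and Vesztergombi, 1986; Matoušek, 1999). The matching construction uses a property known for random sign matrices (Litvak, Pajor, Rudelson, and Tomczak-Jaegermann, 2005). We prove the versions that we need and claim no novelty for these tools. The random design for the exact exponent follows the method of Erdős (1964).

Poljak and Rohn (1993) show that checking nonsingularity under entrywise perturbations is NP-hard. Boushehrian, Badri, Akbari, and Kiyavash (2026) show that sharp analytical instrumental variable bounds cannot be written with polynomially many linear terms. Our hardness result excludes almost any guaranteed improvement on Manski's interval, and it rests on a theorem of Austrin, Guruswami, and Håstad (2017).

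### 1.2 Outline

Section 2 characterizes the identified set. Section 3 gives the lower bound and the design that attains it, Section 4 gives the exact exponent, and Section 5 treats computation. Section 6 concludes. The proofs are in the appendix.

## 2 Identification without the exclusion restriction for selection

This section states the model and reduces identification to a finite-dimensional feasibility problem.

### 2.1 Setting and assumptions

The experimental population $E$ reveals the law of $(T,S,M)$, and the observational population $O$ reveals the law of $(T,M,Y)$. The target is $\tau=\mathbb E[Y(1)-Y(0)\mid O]$. We omit covariates. With finitely many covariate values, the results apply to each value, and the resulting sets are averaged.

**Assumption 2.1 (Maintained conditions).** For each $t\in\{0,1\}$, the following hold.

1. $S=S(T)$, $M=M(T)$, and $Y=Y(T)$. The variables $S(t)$ and $M(t)$ have finite support, and $Y(t)\in[0,1]$.
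2. In $E$, both arms have positive probability and $T\perp(S(t),M(t))$. The law of $(S(t),M(t))$ is the same in $E$ and $O$.
3. $P(T=t\mid S(t),O)>0$ and $T\perp Y(t)\mid S(t),O$.
4. $\mathbb E[Y\mid T=t,S,M,O]$ does not depend on $M$.
5. The matrix $K_{ms}=P(S(t)=s\mid M(t)=m,O)$ has full column rank.

These are Assumptions 2.1–2.5, 2.7, 2.8, and 4.1 of Kawato (2026), with a bounded outcome.

Fix an arm $t$. We call the joint law of $(S(t),M(t))$ the *table*. It is identified by the experiment. Let $k$ and $r$ be the numbers of levels of $S(t)$ and $M(t)$, and let $p_s=P(S(t)=s\mid O)$. The two populations also identify

$$q_m=P(T=t\mid M(t)=m,O)$$

and the law $F_m$ of $Y$ given $T=t$ and $M=m$ in $O$, whose mean we denote by $g_m$. They do not in general identify the selection probabilities

$$e_{ms}=P(T=t\mid S(t)=s,M(t)=m,O).$$

**Assumption 2.2 (Bounded violation).** For a given $\Gamma\in[1,\infty)$, we have $e_{ms}\le\Gamma e_{m's}$ whenever $K_{ms}$ and $K_{m's}$ are positive. For $\Gamma=\infty$, no restriction is imposed.

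Let $I_\Gamma$ be the identified set for $\mathbb E[Y(t)\mid O]$ under Assumptions 2.1 and 2.2. It increases with $\Gamma$ and lies in Manski's interval $[L,U]$, where

$$\rho=P(T=t\mid O),\qquad L=\mathbb E[\mathbf 1\{T=t\}Y\mid O],\qquad U=L+1-\rho .$$

Theorem 2.1 of Kawato (2026) shows that $I_1$ is a single point when it is nonempty.

### 2.2 Identified set

Call a pair $(e,v)\in[0,1]^{r\times k}\times[0,1]^k$ *feasible* if $\sum_mK_{ms}e_{ms}>0$ for each $s$ and, for each $m$,

$$\sum_sK_{ms}e_{ms}=q_m,\qquad \sum_sK_{ms}e_{ms}v_s=q_mg_m,\tag{2.1}$$

$$\sum_sK_{ms}e_{ms}(u-v_s)_+\le q_m\int(u-y)_+\,dF_m(y)\quad\text{for all }u\in[0,1].\tag{2.2}$$

The entry $v_s$ is a candidate for $\mathbb E[Y(t)\mid S(t)=s,O]$.

**Proposition 2.1 (Sharp identified set).** *The set $I_\Gamma$ consists of the values $\sum_sp_sv_s$ over feasible pairs whose $e$ satisfies Assumption 2.2. The identified set for $\tau$ is the set of differences between a value for arm 1 and a value for arm 0. If $Y$ is binary, (2.1) implies (2.2).*

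For small $k$, the set can be computed. Suppose that $Y$ is binary, $\Gamma=\infty$, and a floor $e_{ms}\ge e_0>0$ is added. Fix an ordering of $v_1,\dots,v_k$. The smallest and largest values of $\sum_sK_{ms}e_{ms}v_s$ with total mass $q_m$ come from filling the levels in that order and in the reverse order. Feasibility is then linear in $v$, so the identified set is a union of at most $k!$ intervals, each given by two linear programs.

**Example 2.1 (An accurate measurement).** Let $S(t)$ be a fair binary variable that $M(t)$ misreports with probability $0.1$. Let $Y$ be binary, $q_1=q_2=1/2$, and $(g_1,g_2)=(0.4,0.6)$. The share $\alpha_m$ of misreported units among those with $T=t$ and $M=m$ ranges over $[0,0.2]$. Solving (2.1) gives the mean

$$0.5+\frac{0.1(\alpha_2-\alpha_1)}{1-\alpha_1-\alpha_2}.$$

Hence $I_\infty=[0.475,0.525]$, whereas Manski's interval is $[0.25,0.75]$.

An experiment can thus be very informative without the exclusion restriction. The next section shows that this ends when the measurement is coarse.

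## 3 The limit on what an experiment can deliver

This section gives a bound for every table and a table that attains it.

### 3.1 Lower bound

**Assumption 3.1 (Coarseness).** For some $d\ge1$, $K_{ms}\le1/d$ for all $m$ and $s$.

Each level of the measurement is then compatible with at least $d$ levels of the characteristic, so $r\ge k\ge d$. For example, let $S(t)$ be uniform on $k$ points of $[0,1]$. Let $M(t)$ record $S(t)$ plus a normal error of fixed variance in $r$ ordered categories, with cut points in a fixed bounded range. The likelihood ratios across levels of $S(t)$ are bounded, so $d$ can be taken proportional to $k$. If $r=k$, then $\Delta$ is of order $k^{-1/2}$.

Fix $a\in(0,1/2]$ and a probability measure $\Lambda$ on $[0,1]$ whose support contains 0 and 1.

**Assumption 3.2 (Reference law).** The data can be generated by a law that satisfies Assumption 2.1 and has $e_{ms}=\pi_s\in[a,1-a]$. Under this law, the conditional distribution of $Y$ given $T=t$, $S=s$, $M=m$, and $O$ is at least $a\Lambda$, as a measure, for every $(s,m)$ of positive probability.

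The first part says that the original model fits the data, with overlap. The second part is the dispersion condition. It covers binary outcomes with probabilities bounded away from zero and one, and continuous outcomes with densities bounded below. In this section, $c$ and $C$ are positive constants that depend only on $(a,\Lambda)$.

**Theorem 3.1 (Breakdown for every experiment).** *There are $c$ and $C$ such that, under Assumptions 3.1 and 3.2, every $\varepsilon\in[\Delta,c]$ satisfies*

$$I_{1+C\varepsilon}\supseteq[L+C\varepsilon,\;U-C\varepsilon].$$

*Each value in this interval is attained by a law whose selection probabilities $e_{ms}$ are bounded below by a positive constant that depends only on $(\varepsilon,a,\Lambda)$.*

The proof chooses a set of levels of $S$ that has probability close to $1-\rho$ and almost never receives treatment $t$. The remaining levels reproduce the observed data in all $r$ levels of $M$ at once. The outcome mean on the first set is then almost unrestricted. The quantity $\Delta$ measures how evenly the levels can be split, and the permitted violation absorbs the remaining imbalance.

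Suppose that the assumptions hold in both arms. By Proposition 2.1, the identified set for $\tau$ then contains Manski's interval for $\tau$ shortened by $2C\varepsilon$ at each end. Under Assumption 3.2, zero is bounded away from the ends of Manski's interval, so the sign of the effect is not identified when $\varepsilon$ is small. Dropping the exclusion restriction for the outcome mean as well can only enlarge these sets.

### 3.2 A measurement that attains the bound

**Theorem 3.2 (Attainment).** *There is a universal constant $C_0$ with the following property. If $r\ge C_0d$ and $\Delta\le1$, there is a table with $r$ levels of $M$ that has full column rank and satisfies Assumption 3.1, such that all data satisfying Assumption 3.2 have*

$$I_\infty\subseteq[L+c\Delta,\;U-c\Delta]\qquad\text{and}\qquad \operatorname{diam}I_\Gamma\le\frac{C(\Gamma-1)}{\Delta}\quad\text{for all }\Gamma\ge1 .$$

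The first conclusion shows that the distance from Manski's ends in Theorem 3.1 has the best possible order. The second shows the same for the size of the violation. The next result shows that the linear dependence on $\Gamma-1$ is also unavoidable.

**Corollary 3.1 (Minimax width).** *Let $Y$ be binary and let $\Lambda$ be uniform on $\{0,1\}$. If $r\ge C_0d$ and $\Delta\le c$, then for all $\Gamma\in[1,\infty]$,*

$$c\min\Big\{1,\frac{\Gamma-1}{\Delta}\Big\}\le\inf_{\text{tables}}\ \sup_{\text{data}}\ \operatorname{diam}I_\Gamma\le C\min\Big\{1,\frac{\Gamma-1}{\Delta}\Big\}.$$

*The infimum is over tables with $r$ levels of $M$, full column rank, and coarseness $d$. The supremum is over data satisfying Assumption 3.2.*

When $r$ is proportional to $d$, every design amplifies a small violation by a factor of order at least $\sqrt d$ in the worst case. Adding levels to $M$ reduces this factor by at most the order of $\sqrt{\log(2r/d)}$. The constants are not optimized, and these results give no numerical guidance for tables as small as the three-level one in Kawato's Job Corps illustration.

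## 4 The exact number of levels

This section finds the exact limit at $\Gamma=\infty$ when $r$ is exponential in $d$.

**Assumption 4.1 (No visible confounding).** For all $m$, $q_m=\rho$ and $F_m=F$. Here $\rho\in(0,1)$ is fixed, and $F$ is a fixed law on $[0,1]$ with mean $g$ whose support contains 0 and 1.

Such data arise when treatment is in fact random and the outcome is unrelated to the measurements. Then $I_1=\{g\}$, and Manski's interval is $[\rho g,\rho g+1-\rho]$. For $R>0$, let $\theta$ be the unique solution in $(\rho,1)$ of

$$\mathrm{KL}(\rho,\theta):=\rho\log\frac\rho\theta+(1-\rho)\log\frac{1-\rho}{1-\theta}=R.$$

**Theorem 4.1 (Exact exponent).** *Suppose that Assumption 4.1 holds, and let $d\to\infty$ through the integers.*

1. *Take any sequence of tables with full column rank, coarseness $d$, and $\limsup(\log r)/d\le R$. For every $\eta>0$, eventually*
$$I_\infty\supseteq[\theta g+\eta,\;\theta g+1-\theta-\eta].$$
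2. *There is such a sequence with $r\le e^{Rd}$ for which $I_\infty$ converges to $[\theta g,\theta g+1-\theta]$ in Hausdorff distance.*

The best experiment has the same effect on the bounds as raising the share of units with observed $Y(t)$ from $\rho$ to $\theta$. Reaching a width $w<1-\rho$ requires, and can be achieved with,

$$r=\exp\{d\,\mathrm{KL}(\rho,1-w)+o(d)\}$$

levels. For $\rho=1/2$, this is $\{4w(1-w)\}^{-d/2+o(d)}$.

## 5 Computation

This section shows that informative bounds may be impossible to find efficiently even when they exist. An input consists of a rational table of full column rank and rational numbers $q_m$. Every $F_m$ is uniform on $\{0,1\}$. Assumption 3.1 plays no role here.

**Theorem 5.1 (Hardness of improving on Manski's interval).** *Fix $\Gamma\in(1,\infty)$ and a rational $\eta\in(0,1/20]$. It is NP-hard to distinguish between*

$$\text{(a)}\quad I_\infty\subseteq[\tfrac12-\eta,\tfrac12+\eta]\qquad\text{and}\qquad\text{(b)}\quad I_\Gamma\supseteq[\tfrac14+2\eta,\tfrac34-2\eta].$$

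*This holds for inputs that satisfy Assumption 3.2, with $a$ depending only on $(\Gamma,\eta)$, and have $[L,U]\subseteq[\frac14-\eta,\frac34+\eta]$.*

Consider any polynomial-time method that always returns an interval containing $I_\Gamma$, or one that always returns an interval containing $I_\infty$. Unless P = NP, on some inputs of type (a) it must return almost all of Manski's interval, since otherwise it would distinguish the two cases. At $\Gamma=1$, by contrast, the mean is found by solving linear equations.

## 6 Conclusion

Completeness is the design requirement when the shared measurement is excluded from selection exactly. When the exclusion is only approximate, robustness is limited by $\Delta=\sqrt{\log(2r/d)/d}$. Under our conditions, a violation of this order returns the researcher to Manski's interval up to an error of the same order, and a suitable measurement attains this limit. A researcher who doubts the restriction therefore needs a shared measurement with some levels that locate the characteristic precisely, a measurement with exponentially many levels, or further assumptions. Restrictions such as monotonicity of the outcome mean are not covered by our lower bounds.

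## Appendix A. Proofs for Section 2 and Theorem 3.1

### A.1 Proof of Proposition 2.1

Take a law in the model, and let $v_s=\mathbb E[Y(t)\mid S(t)=s,O]$. By conditions 1, 3, and 4 of Assumption 2.1, $v_s$ is also the mean of $Y$ given $T=t$, $S=s$, and $M=m$. Iterated expectations give (2.1), and Jensen's inequality gives (2.2).

Conversely, take a feasible pair. For $q_m>0$, let $G_m$ put mass $K_{ms}e_{ms}/q_m$ at $v_s$. Conditions (2.1) and (2.2) say that $G_m$ is below $F_m$ in convex order. By Strassen (1965), there is a kernel $Q_m(x,\cdot)$ with mean $x$ that carries $G_m$ to $F_m$.

Draw $(S(t),M(t))$ from the table, and draw $\mathbf 1\{T=t\}$ using $e$. On $\{T=t\}$, draw $Y(t)$ from $Q_{M(t)}(v_{S(t)},\cdot)$. On $\{T\ne t\}$, draw $Y(t)$ from the resulting law of $Y(t)$ given $T=t$ and $S(t)$, which exists by positivity. This reproduces the data of arm $t$, satisfies the assumptions, and gives the mean $\sum_sp_sv_s$.

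The constructions for the two arms give the same law of $T$. Making their potential values independent given $T$ joins them, which proves the claim for $\tau$. For binary $Y$, (2.2) follows from (2.1) and $(u-v)_+\le u(1-v)$. ∎

### A.2 A rounding lemma

**Lemma A.1.** *Let $B$ be a matrix with $N\ge d\ge1$ rows, with $|B_{is}|\le1/d$ and $\sum_s|B_{is}|\le1$. For every vector $f$ with entries in $[0,1]$, there is a vector $z$ with entries in $\{0,1\}$ such that*

$$\|B(z-f)\|_\infty\le C\sqrt{\log(2N/d)/d},$$

*where $C$ is universal.*

**Proof.** Replace $f$ by a vertex of $\{y:0\le y\le1,\ By=Bf\}$, which has at most $N$ fractional entries. We may thus assume that $B$ has at most $N$ columns.

Lovász, Spencer, and Vesztergombi (1986) prove the following. If every column submatrix $B'$ admits signs $\sigma$ with $\|B'\sigma\|_\infty\le D$, then every $f$ admits a $z$ with $\|B(z-f)\|_\infty\le D$. Column submatrices satisfy our hypotheses, so it suffices to find signs for $B$. We use Spencer's partial coloring method.

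Suppose that $n\le N$ columns remain and that their rows have Euclidean norm at most $\omega$. Fix $\lambda\ge2$. For uniform random signs $\sigma$, let $J_i$ be an integer nearest to $(B\sigma)_i/(2\lambda\omega)$. Hoeffding's inequality gives

$$P(J_i=j)\le e^{-(2|j|-1)^2\lambda^2/2}\quad(j\ne0),\qquad P(J_i\ne0)\le2e^{-\lambda^2/2}.$$

Since $x\log(1/x)\le\min\{\sqrt x,1-x\}$, the entropy of $J_i$ is at most $4e^{-\lambda^2/4}$. Hence $(J_1,\dots,J_N)$ is constant on a set $A$ of probability at least $e^{-\zeta}$, where $\zeta=4Ne^{-\lambda^2/4}$.

Let $\bar D$ be the expected Hamming distance from $\sigma$ to $A$. The bounded differences inequality gives $P(A)\le e^{-2\bar D^2/n}$, so $\bar D\le\sqrt{n\zeta/2}$. The same holds for $-A$. Therefore some $\sigma',\sigma''\in A$ agree in at most $\sqrt{2n\zeta}\le3Ne^{-\lambda^2/8}$ coordinates. The vector $(\sigma'-\sigma'')/2$ assigns signs to all other coordinates, and its image under $B$ has supremum norm at most $\lambda\omega$.

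Apply this step for $j=0,1,\dots$ with $\lambda_j^2=8\log(3\cdot2^jN/d)$. After step $j$, at most $d2^{-j}$ columns remain, so the process ends. We can take $\omega_0=d^{-1/2}$ and $\omega_j=d^{-1/2}2^{-(j-1)/2}$ for $j\ge1$. The total error is at most $\sum_j\lambda_j\omega_j\le C\sqrt{\log(2N/d)/d}$. ∎

### A.3 Proof of Theorem 3.1

For a law $G$ on $[0,1]$ with mean $\bar y$, define

$$\phi_G(u)=\min\Big\{\int(u-y)_+\,dG,\ \int(y-u)_+\,dG\Big\}=\int(u-y)_+\,dG-(u-\bar y)_+ .\tag{A.1}$$

The second equality holds because the two integrals differ by $u-\bar y$. The function $\phi=\phi_\Lambda$ is continuous and positive on $(0,1)$.

Let $\mu_s$ be the outcome means under the reference law, and let

$$\kappa=\frac a2\min\Big\{\int y\,d\Lambda,\int(1-y)\,d\Lambda\Big\},\qquad h=\min\Big\{\kappa,\ \frac{a^2}3\min_{[\kappa,1-\kappa]}\phi\Big\}.$$

Assumption 3.2 gives $\mu_s\in[2\kappa,1-2\kappa]$ and $q_m\ge a$. Applying (A.1) to the conditional outcome laws gives

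$$q_m\int(u-y)_+\,dF_m\ge\sum_sK_{ms}\pi_s(u-\mu_s)_++a^2\phi(u).\tag{A.2}$$

The same inequality holds with $(y-u)_+$ and $(\mu_s-u)_+$. Fix a finite grid $\mathcal U\subset[0,1]$, depending only on $h$, that comes within $h/2$ of every point of $[0,1]$.

Let $\delta\in(0,a]$, to be chosen below. The constants in $O(\varepsilon)$ depend only on $(a,\Lambda)$, and in particular not on $\delta$.

*Step 1: splitting the levels.* Apply Lemma A.1 with $f_s=\pi_s/(1-\delta)$ and rows $(K_{ms}\chi(\mu_s))_s$. Here $m$ ranges over all levels, and $\chi(y)$ ranges over $1$, $y$, and $(u-y)_+$ for $u\in\mathcal U$. The number of rows is a constant times $r$. With $w_{ms}=(1-\delta)K_{ms}z_s$, we obtain

$$\sum_sw_{ms}\chi(\mu_s)=\sum_sK_{ms}\pi_s\chi(\mu_s)+O(\varepsilon).\tag{A.3}$$

A second application, with $f=1/2$ and rows $(w_{ms})_s$ and $(w_{ms}\mu_s)_s$, gives signs $\sigma_s$ with

$$\sum_sw_{ms}\sigma_s=O(\varepsilon),\qquad\sum_sw_{ms}\mu_s\sigma_s=O(\varepsilon).\tag{A.4}$$

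*Step 2: matching the moments.* Fix $b\in[\varepsilon,1-\varepsilon]$, and let $\gamma=\min\{\varepsilon,a^2\min_{[\varepsilon,1-\varepsilon]}\phi\}$. Define

$$(v_s,e_{ms})=\begin{cases}\big(\mu_s+h\sigma_s,\ (1-\delta)(1+\alpha_m+\beta_m\sigma_s)\big)&\text{if }z_s=1,\\ (b,\ \gamma)&\text{if }z_s=0.\end{cases}$$

By (A.3) and (A.4), the two equations in (2.1) take the form

$$\left[\begin{pmatrix}q_m&0\\q_mg_m&hq_m\end{pmatrix}+O(\varepsilon)\right]\begin{pmatrix}\alpha_m\\\beta_m\end{pmatrix}=O(\varepsilon).$$

The leading determinant is at least $ha^2$. For small $c$, there is therefore a solution with $|\alpha_m|+|\beta_m|\le C_1\varepsilon$, where $C_1$ does not depend on $\delta$ or $b$.

Choose $\delta=C_1\varepsilon$, which is at most $a$ for small $c$. Where $z_s=1$, we have $(1-\delta)^2\le e_{ms}\le1$. Assumption 2.2 holds with $\Gamma=(1+\delta)/(1-\delta)\le1+4\delta$, and every $e_{ms}$ is at least $\min\{\gamma,1/4\}$.

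*Step 3: matching the outcome distributions.* Let $u\in[\kappa,1-\kappa]$. Replacing $v_s$ by $\mu_s$ where $z_s=1$ costs at most $h$. Moving $u$ to the grid and back costs at most $h$. Hence (A.3) gives

$$\sum_sK_{ms}e_{ms}(u-v_s)_+\le\sum_sK_{ms}\pi_s(u-\mu_s)_++2h+O(\varepsilon).$$

For small $c$, the last two terms sum to at most $3h\le a^2\phi(u)$, so (A.2) gives (2.2).

Let $u<\kappa$. The levels with $z_s=1$ contribute nothing, so the left side of (2.2) is at most $\gamma(u-b)_+$. This is zero for $u\le b$. For $u>b$, it is at most $a^2\phi(b)$, which is at most the right side by (A.2) at $b$ and monotonicity in $u$.

For $u>1-\kappa$, use the same argument with $(y-u)_+$. By (2.1), that form of the inequality is equivalent to (2.2). The pair is therefore feasible.

*Step 4: the attained values.* Neither $z$ nor $\sigma$ depends on $b$, so $\sum_sp_sv_s$ is affine in $b$ with slope $\sum_sp_s(1-z_s)$. Averaging (A.3) with $\chi=1$ over $m$ shows that this slope is $1-\rho+O(\varepsilon)$, now that $\delta=C_1\varepsilon$. As $b$ ranges over $[\varepsilon,1-\varepsilon]$, the attained values fill an interval of length at least $U-L-C\varepsilon$. This interval lies in $[L,U]$, so it contains $[L+C\varepsilon,U-C\varepsilon]$. ∎

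## Appendix B. Proofs of Theorem 3.2 and Corollary 3.1

### B.1 Construction of the table

**Lemma B.1.** *There is a universal integer $n_0$ such that, for every $\ell\ge1$, some $\xi_1,\dots,\xi_{n_0\ell}\in\{-1,1\}^\ell$ satisfy*

$$\frac1{n_0\ell}\sum_j|\xi_j^\top x|\ge\frac{\|x\|_2}{32}\quad\text{for all }x\in\mathbb R^\ell .$$

**Proof.** For a uniform sign vector $\xi$, the Paley–Zygmund inequality and symmetry give $P(\xi^\top x\ge\|x\|_2/2)\ge3/32$. Half-spaces in $\mathbb R^\ell$ have VC dimension $\ell+1$. For $n$ independent draws, the expected largest difference between the empirical and true probabilities of a half-space is therefore at most $C\sqrt{\ell/n}$ (Vershynin, 2018, Theorem 8.3.23). For large $n_0$, some sample has all differences at most $1/32$. For every $x$, a share of at least $1/16$ of its vectors then satisfies $\xi_j^\top x\ge\|x\|_2/2$. ∎

Let $C_0=12n_0$, and set

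$$J=\Big\lfloor\log_2\frac r{6n_0d}\Big\rfloor\ge1,\qquad\ell=\lceil3d/J\rceil,\qquad k=J\ell .$$

Since $\Delta\le1$, we have $J\le3d$ and hence $\ell\le6d/J$. Also, $J$ is at least a universal constant times $\log(2r/d)$.

Let $H$ have the rows $(\sigma_1\xi_j,\dots,\sigma_J\xi_j)$ for $j\le n_0\ell$ and $\sigma\in\{-1,1\}^J$. There are $n_0\ell2^J\le r$ rows, and they come in opposite pairs. Split $x\in\mathbb R^k$ into $J$ blocks $x^{(i)}$ of length $\ell$. Lemma B.1 gives, for a universal $c_1>0$,

$$\|Hx\|_\infty=\max_j\sum_i|\xi_j^\top x^{(i)}|\ge\frac1{32}\sum_i\|x^{(i)}\|_2\ge\frac{\|x\|_1}{32\sqrt\ell}\ge c_1\Delta\|x\|_1 .$$

Define the table by $P(S(t)=s,M(t)=m)\propto2+H_{ms}$. Then $S(t)$ is uniform, and $K_{ms}=(2+H_{ms})/Z_m$ with $k\le Z_m\le3k$. In particular, $K_{ms}\le3/k\le1/d$. To obtain exactly $r$ levels, split one level of $M$ at random into copies, which only repeats a row of $K$.

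We have $Z_m(Kx)_m=2\sum_sx_s+(Hx)_m$. Comparing opposite rows gives two inequalities, in which $\mathbb E$ averages over the table:

$$\|Kx\|_\infty\ge\frac{c_1\Delta}3\,\mathbb E|x|,\tag{B.1}$$

$$Kx\ge0\ \Longrightarrow\ \mathbb Ex\ge\frac{c_1\Delta}2\,\mathbb E|x|.\tag{B.2}$$

The first implies that $K$ has full column rank.

### B.2 Proof of Theorem 3.2

Let $(\pi,\mu)$ belong to the reference law, and let $(e,v)$ be feasible. Products of vectors are taken entrywise.

For the first claim, let $x=v-\pi\mu$. Since $e\le1$, (2.1) gives $Kx\ge0$. Since $L=\mathbb E[\pi\mu]=\mathbb E[ev]$, the gap $G=\mathbb Ev-L$ satisfies $G=\mathbb Ex=\mathbb E[(1-e)v]$. Using $\pi\mu\ge2a\kappa$, $1-\rho\ge a$, and (B.2), we get

$$G=\mathbb E[(1-e)\pi\mu]+\mathbb E[(1-e)x]\ge2a^2\kappa-\frac{2G}{c_1\Delta}.$$

As $\Delta\le1$, this gives $G\ge c\Delta$. Replacing $Y$ by $1-Y$ gives the upper end.

For the second claim, let $\pi'_s$ be the average of $e_{ms}$ over $M(t)$ given $S(t)=s$. Assumption 2.2 gives $|e_{ms}-\pi'_s|\le\Gamma-1$. By (2.1),

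$$\|K(\pi'-\pi)\|_\infty\le\Gamma-1,\qquad\|K(\pi'v-\pi\mu)\|_\infty\le\Gamma-1 .$$

Since $a|v-\mu|\le|\pi'v-\pi\mu|+|\pi'-\pi|$, inequality (B.1) gives $\mathbb E|v-\mu|\le6(\Gamma-1)/(ac_1\Delta)$. ∎

### B.3 Proof of Corollary 3.1

The upper bound follows from Theorem 3.2 and $I_\Gamma\subseteq[0,1]$.

For the lower bound, take any table. Lemma A.1 gives signs $\sigma$ with $\|K\sigma\|_\infty\le D$, where $D=C\Delta\le1/2$ for small $c$. Let $w_m^\pm=(1\pm(K\sigma)_m)/2$. Generate the data with $\pi_s=1/2$ and $\mu_s=1/2+\sigma_s/4$, so that Assumption 3.2 holds.

Let $b=\min\{1/2,(\Gamma-1)/(6D)\}$, and define

$$(v_s,e_{ms})=\begin{cases}\Big(\dfrac34+\dfrac b2,\ \dfrac1{2(1+b)}\Big)&\text{if }\sigma_s=1,\\[8pt]\Big(\dfrac14,\ \dfrac12+\dfrac{b\,w_m^+}{2(1+b)w_m^-}\Big)&\text{if }\sigma_s=-1.\end{cases}$$

The two sums in (2.1) equal $1/2$ and $1/8+w_m^+/4$, as required. The ratio $w_m^+/w_m^-$ is at most 3 and varies over $m$ by at most $4D/(1-D^2)\le6D$. Hence $0<e\le1$, and Assumption 2.2 holds because $1+6bD\le\Gamma$.

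The levels with $\sigma_s=1$ have probability at least $1/4$. The mean therefore exceeds that of the reference law by at least $b/8$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Part 1

Fix $\theta'\in(\theta,1)$ and $\zeta\in(0,1-\theta')$. Label the levels of $S$ independently as neutral, negative, or positive, with probabilities $\theta'$, $\zeta$, and $1-\theta'-\zeta$. Let $z_s$ indicate the neutral label.

The numbers $dK_{ms}$ lie in $[0,1]$ and sum to $d$. Jensen's inequality and Chernoff's bound therefore give

$$P\big((Kz)_m<\rho\big)\le\inf_{\lambda\ge0}\big\{e^{\lambda\rho}(1-\theta'+\theta'e^{-\lambda})\big\}^d=e^{-d\,\mathrm{KL}(\rho,\theta')}.$$

Since $\mathrm{KL}(\rho,\theta')>R$, all rows satisfy $(Kz)_m\ge\rho$ with probability tending to one.

Call a row *mixed* if its support contains both a positive and a negative level. Let $A_+$ and $A_-$ be the positive and negative levels that lie in the support of some mixed row. Every level lies in the support of a row, and each support has at least $d$ levels. Hence

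$$\mathbb E\,p(A_+)\ge(1-\theta'-\zeta)\{1-(1-\zeta)^{d-1}\}.$$

Because $p(A_+)\le1$, some labeling has both $Kz\ge\rho$ and $p(A_+)\ge1-\theta'-\zeta-o(1)$. Fix it.

Take $0<b_-<g<b_+<1$. Set $v=b_\pm$ on $A_\pm$ and $v=g$ elsewhere. For a small $\gamma>0$, define $e$ as follows.

- In a mixed row, take $e$ constant on each of $A_+$ and $A_-$, so that the sums of $K_{ms}e_{ms}$ over these sets are $\gamma(g-b_-)$ and $\gamma(b_+-g)$, respectively.
- In any other row, take $e=0$ on $A_+\cup A_-$.
- On the remaining levels of each row, take $e$ to be the constant that makes the total equal to $\rho$.

For small $\gamma$, all entries lie in $[0,1]$, because the neutral mass of each row is at least $\rho$. Positivity and (2.1) hold by construction.

The left side of (2.2) equals $\rho(u-g)_+$ outside $(b_-,b_+)$ and exceeds it by at most $\gamma$ inside. By (A.1), the right side equals $\rho(u-g)_++\rho\phi_F(u)$. Since $\phi_F$ is bounded away from zero on $[b_-,b_+]$, the pair is feasible for small $\gamma$.

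Its mean is $g+p(A_+)(b_+-g)-p(A_-)(g-b_-)$. As $b_\pm$ vary, these values cover the open interval from $g$ to $g+p(A_+)(1-g)$. Also $g\in I_\infty$. Taking $\theta'$ close to $\theta$ and $\zeta$ small gives the part of the claimed interval above $g$. Replacing $Y$ by $1-Y$ gives the part below $g$. ∎

### C.2 Part 2

Let $k=d^3+1$, and identify the levels of $S$ with the integers modulo $k$. Draw $n=\lfloor e^{Rd}/k\rfloor-1$ independent uniform subsets of size $d$, and add the set $\{1,\dots,d\}$. Let $M$ be uniform over the $k(n+1)\le e^{Rd}$ cyclic shifts of these sets, counted with repetition. Given $M$, let $S$ be uniform on the corresponding set.

Then $S$ is uniform and Assumption 3.1 holds. The shifts of $\{1,\dots,d\}$ form a circulant matrix that is nonsingular because $d$ and $k$ are coprime. Hence $K$ has full column rank.

Fix $\theta'\in(\rho,\theta)$ and $\eta>0$ with $1/\eta$ an integer. For $x\in\{0,\eta,\dots,1\}^k$, let $A$ index its $\lceil\theta'k\rceil$ largest coordinates, with ties broken by a fixed rule. Let $\bar x$ be their average, and let $j=\lfloor\rho d\rfloor$. Call a set $B$ of size $d$ a *witness* for $x$ if $|B\cap A|=j$ and the average of $x$ over $B\cap A$ is at most $\bar x+\eta$.

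Given $|B\cap A|=j$, that average has expectation $\bar x$. By Markov's inequality, a random $B$ is a witness with probability at least

$$\frac\eta{1+\eta}\binom dj\Big(\theta'-\frac dk\Big)^j\Big(1-\theta'-\frac{d+1}k\Big)^{d-j}=e^{-d\,\mathrm{KL}(\rho,\theta')+o(d)} .$$

The probability that some $x$ has no witness among the $n$ draws is at most

$$(1+1/\eta)^k\exp\big\{-ne^{-d\,\mathrm{KL}(\rho,\theta')+o(d)}\big\}.$$

This tends to zero because $\mathrm{KL}(\rho,\theta')<R$. Fix a table in which every $x$ has a witness.

Let $(e,v)$ be feasible, and round $v$ up to a grid vector $x$. Let $m$ be the row of a witness $B$ for $x$, and let $x_0=\min_Ax\le\bar x$. By (2.1), $\sum_{s\in B}e_{ms}=\rho d$. Since $x\le x_0$ outside $A$,

$$\rho dg\le\sum_{s\in B}e_{ms}x_s\le\rho dx_0+\sum_{s\in B\cap A}(x_s-x_0)\le\rho d(\bar x+\eta).$$

Thus $\bar x\ge g-\eta$, and

$$\sum_sp_sv_s\ge\theta'\bar x-\eta\ge\theta'g-2\eta .$$

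The same argument for $1-v$ gives $\sum_sp_sv_s\le1-\theta'(1-g)+2\eta$. Let $\theta'\uparrow\theta$ and $\eta\downarrow0$ slowly with $d$. Together with part 1, this proves convergence. ∎

## Appendix D. Proof of Theorem 5.1

We use the following theorem of Austrin, Guruswami, and Håstad (2017), in the decision form stated by Brakensiek and Guruswami (2021). Fix an integer $j\ge1$. Given a hypergraph whose edges have $2j+1$ vertices, it is NP-hard to distinguish between two cases:

- some two-coloring gives every edge at least $j$ vertices of each color;
- every two-coloring leaves a monochromatic edge.

Choose $j$ so that $\gamma=1/(2j+1)$ satisfies $1/(1-2\gamma)\le\Gamma$.

*The input.* The levels of $S$ are $\star$, $\circ$, and two levels $i,i'$ for each vertex $i$. The rows of $K$ are proportional to the following weights, where $W=2\gamma/\{\eta(1-\eta)\}$.

| Row | Levels | Weights |
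|---|---|---|
| Main row | $\star,\circ$ | $1,\ 1$ |
| First pair row for $i$ | $i,i'$ | $1,\ 1$ |
| Second pair row for $i$ | $i,i'$ | $1+\gamma,\ 1-\gamma$ |
| Link row for $i$ | $i,i',\star$ | $1,\ 1,\ W$ |
| Row for an edge | its vertices | 1 each |

The main row has probability $1-\eta$, and the other rows share $\eta$ equally. If $Kx=0$, the pair rows give $x_i=x_{i'}=0$, a link row gives $x_\star=0$, and the main row gives $x_\circ=0$. Thus $K$ has full column rank.

Set $\pi_\star=\eta$, $\pi_\circ=1-\eta$, and $\pi_i=\pi_{i'}=1-\gamma$, and let $q=K\pi$. With $Y$ an independent fair coin, Assumption 3.2 holds with $a=\min\{\eta,\gamma\}$ and $\Lambda$ uniform on $\{0,1\}$. Since $\rho\ge(1-\eta)/2$, the condition on $[L,U]$ holds.

Write $x=v-1/2$. Equations (2.1) say that, in each row, $e$ selects the same total weight as $\pi$ and the selected weighted sum of $x$ is zero.

*If no proper coloring exists, (a) holds.* Suppose that a feasible pair has $x_\star\ne0$.

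The selected weight in a link row is $2(1-\gamma)+W\eta>2$, so $\star$ is selected there with positive probability. Hence $x_i$ and $x_{i'}$ are not both zero. The selected weight in the first pair row is $2(1-\gamma)>1$, so both of its levels are selected with positive probability. Hence $x_i\ne0$ for every vertex $i$.

Each edge row selects positive weight and has weighted sum zero, so it contains both signs. The signs of the $x_i$ are then a proper coloring, which is a contradiction.

Therefore $x_\star=0$. The level $\circ$ occurs only in the main row, so positivity gives $x_\circ=0$. The other rows have total probability $\eta$, which proves (a).

*If a balanced coloring exists, (b) holds.* Write the coloring as signs $\sigma_i$. For $|b|\le1/2$, set

$$x_i=\sigma_ib,\qquad x_{i'}=-\sigma_ib,\qquad x_\star=(1-\eta)b,\qquad x_\circ=-\eta b .$$

Choose $e$ as follows.

- In the main row and the first pair rows, take $e=\pi$.
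- In a second pair row, take $(1-\gamma)/(1+\gamma)$ at $i$ and 1 at $i'$.
- In a link row, take $\eta$ at $\star$. If $\sigma_i=1$, take $1-2\gamma$ at $i$ and 1 at $i'$. If $\sigma_i=-1$, exchange these two values.
- In an edge row, take 1 at the $j$ vertices of the minority color and $j/(j+1)$ at the others.

Each row selects the required weight and has weighted sum zero. For a link row, the sum is $W\eta(1-\eta)b-2\gamma b=0$.

The probabilities at $\star$ and $\circ$ do not vary across rows, and all others lie in $[1-2\gamma,1]$. Thus positivity and Assumption 2.2 hold. The mean is $1/2+\lambda b$, with

$$\lambda\ge\frac{(1-\eta)(1-2\eta)}2-\eta\ge\frac12-\frac{5\eta}2 .$$

Varying $b$ over $[-1/2,1/2]$ gives (b). The input has polynomial size, which completes the reduction. ∎
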